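\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\Leff}{L_{\mathrm{eff}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Order of Weight Sharing and the Generalization Error of Unfolded Iterative Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks obtained by unfolding iterative soft thresholding may share weights between layers in any pattern. The generalization bound of Schnoor, Behboodi and Rauhut charges about $L$ samples for $L$ learned stepsizes, whatever the pattern. We ask whether the order in which the weights are used matters, and show that it does. Suppose that the layers form consecutive stages with shared weights and thresholds, and that stage $r$ starts at depth $p_r$ and has $L_r$ layers. For every such division, the worst-case sample complexity of learning stable stepsizes is
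$\sum_r\min\{L_r,\sqrt{p_r}\}$
up to logarithmic factors. The upper bound allows the weights to be trained as well, and the lower bound holds for every learning algorithm. In particular, the stepsizes cost about $\sqrt L$ samples if two dictionaries are each used for one half of the network. We prove that they can cost $L^{1-\eta}$ samples, for any $\eta>0$, if the two dictionaries alternate.
\end{abstract}

\section{Introduction}

Many neural networks for inverse problems are built from classical algorithms. One runs a method such as the iterative soft thresholding algorithm (ISTA) \cite{DDD} for $L$ steps, regards each step as a layer, and fits its matrices, stepsizes and thresholds to data \cite{GL}. The designer has to decide which layers use the same matrices.

Schnoor, Behboodi and Rauhut \cite{SBR} introduced a framework in which this decision is unrestricted. For $K$ weight parameters, $L$ learned stepsizes and $m$ samples, they bound the generalization error essentially by
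\begin{equation}\label{eq:old}
\sqrt{(K+L)\log(L)/m},
\end{equation}
provided that the stepsizes satisfy the usual stability condition for ISTA. This bound is unchanged if the layers are permuted. We ask whether the same is true of the quantity that it estimates: \emph{does the number of samples needed depend on the order in which the shared weights are used?}

It does, by a power of $L$. A change of weights at depth $p$ makes roughly the next $\sqrt p$ stepsizes act as independent parameters, while the remaining ones up to the next change cost only logarithmic factors. We prove that $L$ in \eqref{eq:old} can be replaced by the resulting count, and that this count is attained for every placement of the changes. For $s\ge2$ stages of equal length it is of order $\min\{L,s\sqrt L\}$. We also show that two dictionaries suffice to exhibit nearly the whole gap between $\sqrt L$ and $L$.

For the upper bound we average the stepsizes over suitable windows before covering the parameter space. The errors caused by averaging add up in squares, and they are controlled by one energy budget for the entire network. For the lower bound we spend this budget. A signal builds up a hidden state of norm about $\sqrt p$, which after the change of weights moves at constant speed for about $\sqrt p$ layers. When one of its coordinates changes sign, the network records the order of two adjacent stepsizes.

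Section~\ref{sec:setup} describes the networks and earlier work. The results and some examples are in Section~\ref{sec:main}. Section~\ref{sec:tools} collects tools from learning theory and proves the energy estimates, and Section~\ref{sec:proofs} contains the proofs of the main results.

\section{Unfolded Algorithms with Several Stages}\label{sec:setup}

\subsection{Motivation: Two ways of using two dictionaries}

Let $A$ be a measurement matrix and let $\Phi_1,\Phi_2$ be dictionaries. One of the examples in \cite{SBR} performs an ISTA step with $A\Phi_1$ in the odd layers and with $A\Phi_2$ in the even layers. One could also use $\Phi_1$ in the first half of the network and $\Phi_2$ in the second. The patterns
\[
1\,2\,1\,2\cdots1\,2\qquad\text{and}\qquad 1\,1\cdots1\,2\,2\cdots2
\]
have the same depth, widths, norms and number of parameters. No bound in terms of these quantities can tell them apart.

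\subsection{The networks and their stages}

Let $S_\theta(x)=\operatorname{sign}(x)\max\{|x|-\theta,0\}$, applied entrywise. On input $y$, the networks of \cite{SBR} compute $z_0=0$ and
\begin{equation}\label{eq:net}
z_l=P_lS_{\tau_l\lambda_l}\bigl(z_{l-1}-\tau_lB_l^\top(B_lz_{l-1}-y)\bigr),\quad l\in[L],
\qquad h(y)=\sigma(B_{L+1}z_L).
\end{equation}
The fixed pooling maps $P_l$ are $1$-Lipschitz with $P_l(0)=0$, and $\sigma$ is the projection onto the Euclidean ball of radius $b$. All hidden widths are at most $n_\infty$. The matrices $B_l=B_l(W)$ are $D_\infty$-Lipschitz functions of a parameter $W$, which ranges over a subset of the ball of radius $W_\infty$ in a $K$-dimensional normed space. For fixed matrices we put $K=W_\infty=0$. Throughout,
\begin{equation}\label{eq:stable}
\|B_l\|\le1,\qquad 0<\tau_l\le1,\qquad 0<\lambda_l\le\lambda_\infty .
\end{equation}
After rescaling, this is the condition $\tau_\infty B_\infty^2\le1$ under which \eqref{eq:old} is obtained in \cite{SBR}. It makes each layer nonexpansive, that is, $1$-Lipschitz in $z_{l-1}$.

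We fix a partition of $[L]$ into consecutive intervals $I_1,\dots,I_s$, called \emph{stages}. The layers of a stage have the same matrix and the same threshold $\lambda_l$, both of which may be learned, and pooling occurs only in its last layer. Different stages may or may not share parameters. Every layer has its own stepsize. Each architecture of \cite{SBR} has this form, if necessary with one stage per layer. With $L_r=|I_r|$ and $p_r=\min I_r$, we define the \emph{effective depth}
\begin{equation}\label{eq:Leff}
\Leff=\sum_{r=1}^s\min\{L_r,\sqrt{p_r}\}.
\end{equation}
Note that $s\le\Leff\le L$.

\subsection{Hypothesis classes and risks}

A hypothesis class $\cH$ is a set of networks \eqref{eq:net} with a given architecture. The sample $\cS=((x_i,y_i))_{i\in[m]}$ is drawn i.i.d.\ from a distribution with $\|x\|,\|y\|\le b$ almost surely. The true and empirical risks are
\[
\cL(h)=\E\|h(y)-x\|,\qquad \hat\cL(h)=\frac1m\sum_{i=1}^m\|h(y_i)-x_i\|.
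\]
For lower bounds we take $b=1$. We call $\cH$ \emph{$M$-hard} if, for every $m$ and every learning algorithm $\cS\mapsto h_\cS$, there is a distribution with
\begin{equation}\label{eq:hard}
\E\,\cL(h_\cS)-\inf_{h\in\cH}\cL(h)\ge10^{-7}\min\bigl\{1,\sqrt{M/m}\bigr\}.
\end{equation}
The algorithm may return functions outside $\cH$. An empirical risk minimizer over $\cH$ satisfies $\E\hat\cL(h_\cS)\le\inf_\cH\cL$. So the right-hand side of \eqref{eq:hard} is also a lower bound for its expected generalization error $\E[\cL(h_\cS)-\hat\cL(h_\cS)]$.

\subsection{Related Work}

The closest work is \cite{SBR}, which extends the analysis of a single orthogonal dictionary in \cite{BRS}. We take from these papers the networks and the route from covering numbers to generalization. Norm-based bounds for unfolded ISTA and ADMM are given in \cite{SARE}, and \cite{CMR} is a recent survey. Networks in which only the stepsizes of ISTA are trained were proposed in \cite{AMMG}.

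The sample complexity of tuning a stepsize for gradient descent was studied in \cite{GR,JLC}. Sharma proves bounds for whole schedules that are polynomial in the number of iterations \cite{Sh1}, and lower bounds for tuning on possibly discontinuous objectives \cite{Sh2}. In these works the objective is the same in every iteration, which corresponds to a single stage. Our subject is the cost of changing it. The order of layers has been studied from the viewpoint of expressive power, for hybrid and looped architectures \cite{Coo,Loop}. We know of no earlier upper or lower bound for unfolded networks that depends on where the weights change.

Two ingredients come from numerical analysis and optimization. The comparison of two schedules in Lemma~\ref{lem:stage} adapts to ISTA the a posteriori estimates of Nochetto, Savar\'e and Verdi \cite{NSV} for the implicit Euler method. The Lyapunov function in the same lemma is of a standard type; see \cite{TB}.

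\subsection{Notation}

We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean and spectral norms, and $e_i$ for the standard basis vectors. The letters $c,C$ denote positive constants that may change from line to line and are absolute unless stated otherwise. By $\cN(\cH,u)$ we denote the covering number of $\cH$ at radius $u$ for the distance $\sup_{\|y\|\le b}\|h(y)-h'(y)\|$.

\section{Main Results}\label{sec:main}

\subsection{Upper and Lower Bounds for the Generalization Error}

The norms and widths enter the upper bound only through
\[
\Lambda=\log\Bigl(2L\,(1+W_\infty D_\infty)\bigl(1+\lambda_\infty\sqrt{n_\infty}/b\bigr)\Bigr).
\]

\begin{theorem}\label{thm:upper}
Let $\cH$ be any class as in Section~\ref{sec:setup}. With probability at least $1-\delta$,
\[
\sup_{h\in\cH}|\cL(h)-\hat\cL(h)|
\le Cb\sqrt{\frac{\bigl(K+\min\{L,\ \Leff\log^3(2L)\}\bigr)\Lambda+\log(2/\delta)}{m}} .
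\]
\end{theorem}

The effective depth is the right quantity for every choice of stage lengths.

\begin{theorem}\label{thm:lower}
For all $s$ and $L_1,\dots,L_s\ge1$ there is a $c\Leff$-hard class with these stage lengths. It has fixed matrices, one fixed threshold $\lambda\le1$ for all layers, no pooling and width at most $CL^3$. Its only parameters are the stepsizes $\tau\in[\frac12,1]^L$.
\end{theorem}

For such classes $K=0$ and $\Lambda\le C\log(2L)$. Thus, for $m\ge\Leff$, their worst-case expected generalization error lies between
\[
c\sqrt{\Leff/m}\qquad\text{and}\qquad C\log^2(2L)\sqrt{\Leff/m},
\]
and so does their worst-case minimax excess risk.

Theorem~\ref{thm:lower} may use a new matrix in every stage. One could therefore suspect that the number of different matrices is what matters. The next theorem shows that the order alone changes the exponent.

\begin{theorem}\label{thm:alt}
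Let $\eta>0$ and let $L$ be even and sufficiently large in terms of $\eta$. There are fixed matrices $B^{(1)},B^{(2)},B_{L+1}$ with at most $L^3$ columns and a fixed threshold $\lambda\le1$ such that the following holds for the networks without pooling and with stepsizes $\tau\in[\frac12,1]^L$.
\begin{enumerate}
\item[(a)] If $B^{(1)}$ and $B^{(2)}$ alternate, the class is $L^{1-\eta}$-hard.
\item[(b)] If $B^{(1)}$ is used in the first half and $B^{(2)}$ in the second, then for every distribution, with probability at least $1-\delta$,
\[
\sup_h|\cL(h)-\hat\cL(h)|\le C\sqrt{\frac{\sqrt L\log^4L+\log(2/\delta)}{m}}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The lower bounds concern the worst case over matrices and regression problems, which is the setting of \eqref{eq:old}. They use small thresholds and large hidden states, and make no claim about typical compressive sensing problems. Remark~\ref{rem:lambda} gives another upper bound when the thresholds are bounded from below. We have not determined the exact power of the logarithm, nor whether $\eta$ can be removed from Theorem~\ref{thm:alt}.
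\end{remark}

\subsection{Examples}

\subsubsection{Two dictionaries in two blocks}
For two halves, $\Leff\asymp\sqrt L$. If two $N\times N$ dictionaries are learned together with all stepsizes, about $N^2+\sqrt L$ samples suffice up to logarithmic factors, where \eqref{eq:old} gives $N^2+L$. Even the order of two blocks matters. If one of them has about $\sqrt L$ layers, then $\Leff\asymp L^{1/4}$ when it comes first and $\Leff\asymp L^{1/2}$ when it comes last.

\subsubsection{Stages of equal length}
Among $s\ge2$ equal stages, $\lfloor s/2\rfloor$ begin in the second half of the network. Hence $\Leff\asymp\min\{L,s\sqrt L\}$. In particular the term $L$ in \eqref{eq:old} cannot be improved in general, and about $\sqrt L$ changes of weights already make it necessary.

\subsubsection{Convolutional LISTA with pooling}
Suppose that a network works at $s$ resolutions, with one filter of length $k$ and one threshold for each, and pooling in between. Then $K=sk$, so for short filters \eqref{eq:old} is dominated by the stepsizes. Up to logarithmic factors, Theorem~\ref{thm:upper} replaces the sample size $sk+L$ by $sk+s\sqrt L$.

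\section{Complexity Measures and Energy Estimates}\label{sec:tools}

\subsection{Upper Bounds via Dudley's Integral}

The loss is bounded by $2b$ and is $1$-Lipschitz in $h(y)$. As in \cite[Section 4]{SBR}, we combine the Rademacher bound \cite[Theorem 26.5]{SSBD}, applied to the loss and its negative, with the vector contraction inequality \cite[Corollary 4]{Mau} and Dudley's inequality \cite[Theorem 8.23]{FR}. This gives, with probability at least $1-\delta$,
\begin{equation}\label{eq:dudley}
\sup_{h\in\cH}|\cL(h)-\hat\cL(h)|\le\frac C{\sqrt m}\int_0^{2b}\sqrt{\log\cN(\cH,u)}\,du+Cb\sqrt{\frac{\log(2/\delta)}m}.
\end{equation}

\subsection{Lower Bounds via Shattering}

We assemble hard classes from small pieces. Fix the stages, a number $\mu\in(0,1]$ and an integer $d_0$. A \emph{block} is an iteration \eqref{eq:net} without pooling, in dimension at most $d_0$, with a fixed input of norm at most $1$ and a fixed matrix of norm at most $1$ for each stage. In place of a common threshold, each coordinate has its own \emph{penalty} in $\{0,\mu,2\mu,\dots,15\mu\}$, and layer $l$ thresholds it at $\tau_l$ times this penalty. Coordinates with penalty $0$ are called \emph{free}. The \emph{value} of the block is the inner product of $z_L$ with a fixed readout vector of norm at most $1$.

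\begin{lemma}\label{lem:blocks}
Let $\gamma=10^{-3}$. Consider $M$ blocks, with values $a_i(\tau)$, and levels $\vartheta_i\in[0,\frac34]$. Suppose that for every $\zeta\in\{\pm1\}^M$ there is $\tau^\zeta\in[\frac12,1]^L$ with
\[
\zeta_i\bigl(a_i(\tau^\zeta)-\vartheta_i\bigr)\ge2\gamma\qquad\text{for all }i\in[M].
\]
Then there is an $M$-hard class with fixed matrices, one fixed threshold $\lambda\le1$, no pooling, stepsizes in $[\frac12,1]^L$ and width at most $Cd_0^2ML^2$. Two of its layers have the same matrix whenever this is so in every block.
\end{lemma}

\begin{proof}
Let $k=\lceil\sqrt{d_0}L/\gamma\rceil$ and $\lambda=\mu/k$. Replace each coordinate $v$ with penalty $w\mu>0$ by $(wk)^2$ copies of $v/(wk)$, and keep the free coordinates. This defines an isometry $J$. Replace each matrix $B$, including the readout, by $BJ^\top$. Since
$S_{\tau\lambda}(v/(wk))=S_{\tau w\mu}(v)/(wk)$,
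the iteration with common threshold $\lambda$ reproduces the block, except that the free coordinates now have penalty $\lambda$. By nonexpansiveness this changes the value by at most $L\sqrt{d_0}\lambda\le\gamma$.

Take the direct sum of the blocks, with one output coordinate for each. Let $y^i$ be the input of block $i$, extended by zero. The other blocks stay at zero on this input. So the network $h_\zeta$ with stepsizes $\tau^\zeta$ satisfies $h_\zeta(y^i)=\alpha_{\zeta,i}e_i$ with $|\alpha_{\zeta,i}|\le1$ and $\zeta_i(\alpha_{\zeta,i}-\vartheta_i)\ge\gamma$.

We finish with Assouad's method; see \cite{Tsy}. Let $\kappa=\frac\gamma4\min\{1,\sqrt{M/m}\}$. Under the distribution $\mathcal D_\zeta$, draw $i\in[M]$ uniformly, and put $y=y^i$ and $x=\pm e_i$ with probabilities $(1\pm\kappa\zeta_i)/2$. The risk of $h_\zeta$ is $1-\frac\kappa M\sum_i\zeta_i\alpha_{\zeta,i}$. Its average over uniform $\zeta$ is at most $1-\kappa\gamma$.

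Any function $h$ has risk at least $1-\frac\kappa M\sum_i\zeta_i\bar h_i$, where $\bar h_i$ is the $i$th coordinate of $h(y^i)$ clipped to $[-1,1]$. Two distributions that differ only in $\zeta_i$ have Kullback--Leibler divergence $\frac\kappa M\log\frac{1+\kappa}{1-\kappa}\le4\kappa^2/M$. By Pinsker's inequality, the output of any algorithm satisfies $\E\,\zeta_i\bar h_i\le\kappa\sqrt{2m/M}\le\gamma/2$, where $\zeta$ is again uniform. The average excess risk is thus at least $\kappa\gamma/2$, which implies \eqref{eq:hard} for some $\zeta$.
\end{proof}

\subsection{Bounding the Hidden States and the Dissipation}

We first consider one stage, before pooling, with matrix $B$ and threshold $\lambda$. Put
\[
f(z)=\tfrac12\|Bz-y\|^2,\qquad g(z)=\lambda\|z\|_1,\qquad F=f+g.
\]
For the moment we number its layers from $1$ and allow any starting point $z_0$. Let $t_l=\sum_{j<l}\tau_j$ be the \emph{time} that has passed in the stage before layer $l$. Define
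\[
G_l=\frac{z_{l-1}-z_l}{\tau_l},\qquad \xi_l=(I-\tau_lB^\top B)G_l,\qquad
\Delta_l=\|\xi_{l-1}\|^2-\|\xi_l\|^2\quad(l\ge2),\qquad\Delta_1=0.
\]
The dissipation $\Delta_l$ measures how much the iteration slows down in layer $l$.

\begin{lemma}\label{lem:stage}
We have $\Delta_l\ge0$, and the following statements hold.
\begin{enumerate}
\item[(a)] For all $l$ and all vectors $u$,
\[
\|z_l-u\|^2+\sum_{j\le l}t_j^2\Delta_j\le\|z_0-u\|^2+2t_{l+1}\bigl(F(u)-F(z_l)\bigr).
\]
\item[(b)] Let $\tilde z_l$ be a second iteration for the same $F$, with its own starting point, stepsizes $\tilde\tau_l\in(0,1]$ and dissipations $\tilde\Delta_l$. If $2\le i\le j$ and $\sum_{l=i}^j\tau_l=\sum_{l=i}^j\tilde\tau_l$, then
\[
\|z_j-\tilde z_j\|^2\le\|z_{i-1}-\tilde z_{i-1}\|^2+\frac12\sum_{l=i}^j\bigl(\tau_l^2\Delta_l+\tilde\tau_l^2\tilde\Delta_l\bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Soft thresholding is the proximal map of $\tau_lg$. Hence
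\[
q_l:=G_l-\nabla f(z_{l-1})=\xi_l-\nabla f(z_l)\in\partial g(z_l).
\]
Therefore
\[
m_l(u)=f(z_{l-1})+\ip{\nabla f(z_{l-1})}{u-z_{l-1}}+g(z_l)+\ip{q_l}{u-z_l}
\]
is an affine minorant of $F$ with gradient $G_l$. The gap $\rho_l=F-m_l$ is convex and nonnegative. Put $E_l=\tau_l\|BG_l\|^2$. Since $f$ is quadratic and $0\preceq I-\tau_lB^\top B\preceq I$,
\begin{equation}\label{eq:gap1}
\rho_l(z_l)=\tfrac12\tau_lE_l,\qquad\|\xi_l\|^2\le\|G_l\|^2-E_l .
\end{equation}
For $l\ge2$, the subgradient inequality at $z_{l-1}$ gives
\begin{equation}\label{eq:gap2}
0\le\rho_l(z_{l-1})\le\tau_l\ip{q_{l-1}-q_l}{G_l}=\tau_l\ip{\xi_{l-1}-G_l}{G_l}
\le\tfrac12\tau_l\bigl(\|\xi_{l-1}\|^2-\|G_l\|^2\bigr).
\end{equation}
Adding \eqref{eq:gap1} and \eqref{eq:gap2} yields
\begin{equation}\label{eq:gap3}
0\le\rho_l(z_{l-1})+\rho_l(z_l)\le\tfrac12\tau_l\Delta_l\qquad(l\ge2).
\end{equation}

(a) We have $F(z_{l-1})\ge m_l(z_{l-1})=m_l(z_l)+\tau_l\|G_l\|^2$ and $\ip{G_l}{z_l-u}\ge m_l(z_l)-F(u)$. Together with \eqref{eq:gap1} and $z_{l-1}=z_l+\tau_lG_l$, these give
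\begin{align}
F(z_{l-1})&\ge F(z_l)+\tau_l\|\xi_l\|^2,\label{eq:descent}\\
\|z_{l-1}-u\|^2&\ge\|z_l-u\|^2+2\tau_l\bigl(F(z_l)-F(u)\bigr)+\tau_l^2\|\xi_l\|^2.\label{eq:fejer}
\end{align}
Let $V_0=\|z_0-u\|^2$ and
$V_l=t_{l+1}^2\|\xi_l\|^2+2t_{l+1}(F(z_l)-F(u))+\|z_l-u\|^2$.
Adding $2t_l$ times \eqref{eq:descent} to \eqref{eq:fejer} shows that $V_l\le V_{l-1}-t_l^2\Delta_l$. Summation proves (a).

(b) Interpolate both iterations linearly in time, starting at $z_{i-1}$ and $\tilde z_{i-1}$, so that $z(t)$ has velocity $-G_l$ for a duration $\tau_l$. The two curves are defined on the same interval. At a time when they are in layers $l$ and $l'$, respectively,
\[
\ip{G_l}{\tilde z-z}=m_l(\tilde z)-m_l(z)\le F(\tilde z)-F(z)+\rho_l(z).
\]
Adding the same inequality with the roles exchanged cancels the values of $F$, so that
\[
\frac{d}{dt}\|z-\tilde z\|^2\le2\rho_l(z)+2\tilde\rho_{l'}(\tilde z).
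\]
By convexity and \eqref{eq:gap3}, the integral of $\rho_l(z(t))$ over layer $l$ is at most $\tau_l^2\Delta_l/4$. The same holds for the second curve, and (b) follows.
\end{proof}

We return to the global numbering of the layers. The quantities $t_l$ and $\Delta_l$ still refer to the stage containing $l$, so both vanish at its first layer. Put $A_L=\log_2(1+L)$.

\begin{corollary}\label{cor:budget}
Every network satisfies $\|z_l\|\le\sqrt l\,\|y\|$ for all $l$, and
\begin{equation}\label{eq:budget}
\sum_{r=1}^s\sum_{l\in I_r}\frac{t_l^2}{p_r+t_l}\,\Delta_l\le A_L\|y\|^2 .
\end{equation}
\end{corollary}

\begin{proof}
Let $T_l=\tau_1+\dots+\tau_l$. Apply Lemma~\ref{lem:stage}(a) with $u=0$ in each stage. Since $F\ge0$, $F(0)=\|y\|^2/2$ and pooling does not increase the norm,
\[
\|z_l\|^2+\sum_{j\le l}t_j^2\Delta_j\le T_l\|y\|^2\qquad(l\in[L]).
\]
This gives the first claim. The weights $1/(1+T_{l-1})$ are decreasing, so summation by parts yields
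\[
\sum_{l=1}^L\frac{t_l^2\Delta_l}{1+T_{l-1}}\le\|y\|^2\sum_{l=1}^L\frac{\tau_l}{1+T_{l-1}}\le\|y\|^2\log_2(1+T_L).
\]
The last step uses $x\le\log_2(1+x)$ on $[0,1]$. Finally, $1+T_{l-1}\le p_r+t_l$ for $l\in I_r$.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Averaging the stepsizes}

The main step towards the upper bound is that every schedule of stepsizes can be replaced by a piecewise constant one with few pieces.

\begin{theorem}\label{thm:compress}
Let $\eps\in(0,1]$ and $\tau\in(0,1]^L$. The stages can be subdivided into a total of at most
\[
Q(\eps)=\min\Bigl\{L,\ C\Leff\Bigl(\frac{\sqrt{A_L}\log(2L/\eps)}{\eps}+\frac{A_L}{\eps^2}\Bigr)\Bigr\}
\]
intervals, called windows, with the following property. If the stepsizes in each window are replaced by their average, then $z_L$ changes by at most $2\eps\|y\|$, for all matrices, thresholds and inputs.
\end{theorem}

\begin{proof}
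Put $\theta=\eps/(4L^2)$ and $\kappa=\eps/\sqrt{A_L}$. In stage $r$ we use the increasing function $\omega_r(t)=t/\sqrt{p_r+t}$.

\emph{The windows.} The layers of the stage with $t_l+\tau_l\le\theta$, if there are any, form the \emph{initial} window. The next layer is a window by itself. The remaining layers have $\theta<t_l<L$. We divide them into groups according to $u<t_l\le2u$, where $u=2^k\theta$ and $k\ge0$. A layer in such a group is \emph{long} if $\tau_l>\kappa\omega_r(u)$. Each long layer is a window by itself. The maximal runs of other layers in the group are the \emph{regular} windows.

\emph{Their number.} A stage has at most $C\log(2L/\eps)$ groups. The layers of a group other than its last have total duration at most $u$. So the group has at most $1+\sqrt{p_r+u}/\kappa$ long layers. For $u\le p_r$ this is at most $1+\sqrt{2p_r}/\kappa$. For $u>p_r$ it is at most $1+\sqrt{2u}/\kappa$. In the latter case $\omega_r(u)\ge\sqrt{u/2}$, so there are no long layers unless $u<2/\kappa^2$. Summing a geometric series, we find that the stage has at most
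\[
C\bigl(\sqrt{p_r}\,\kappa^{-1}\log(2L/\eps)+\kappa^{-2}\bigr)
\]
windows. It also has at most $L_r$ windows. Summation over $r$ gives the bound $Q(\eps)$.

\emph{The error.} We mark the averaged network by a tilde. Averaging preserves the times at which windows begin and end. Windows with one layer and pooling maps do not increase the distance between the two hidden states.

In a regular window, $\tau_l\le\kappa\omega_r(t_l)$ and $\tilde\tau_l\le\kappa\omega_r(\tilde t_l)$. By Lemma~\ref{lem:stage}(b), the squared distance increases by at most
\[
\frac{\kappa^2}2\sum_l\bigl(\omega_r(t_l)^2\Delta_l+\omega_r(\tilde t_l)^2\tilde\Delta_l\bigr),
\]
where $l$ runs through the window. By \eqref{eq:budget}, applied to both networks, these amounts sum to at most $\eps^2\|y\|^2$ over all regular windows of all stages.

In an initial window, all gradients $\nabla f$ have norm at most $2\sqrt L\|y\|$ by Corollary~\ref{cor:budget}. Soft thresholding is nonexpansive and satisfies $S_\alpha S_\beta=S_{\alpha+\beta}$. Thus, if the window has duration $t\le\theta$ and one of the networks enters it at $z$, it leaves within distance $2\theta\sqrt L\|y\|$ of $S_{t\lambda}(z)$. So the distance between the networks increases by at most $4\theta\sqrt L\|y\|$. Over all stages these amounts sum to at most $\eps\|y\|$.

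For $\alpha,\beta,\nu\ge0$ we have $\sqrt{(\alpha+\beta)^2+\nu}\le\sqrt{\alpha^2+\nu}+\beta$. By induction over the windows, the final distance is therefore at most $\sqrt{\eps^2\|y\|^2}+\eps\|y\|$.
\end{proof}

\subsection{Covering numbers and proof of the upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may enlarge $\cH$ so that it contains all stepsizes and all stagewise constant thresholds allowed by \eqref{eq:stable}. Put $\nu=\lambda_\infty\sqrt{n_\infty}/b$.

We need a simple form of the perturbation bound in \cite{SBR}. Consider two networks with $\|B_l-B_l'\|\le\rho$, $|\tau_l-\tau_l'|\le\rho$ and $|\lambda_l-\lambda_l'|\le\rho\lambda_\infty$ for all $l$. At a point $z$ with $\|z\|\le\sqrt Lb$, their $l$th layers differ by at most
\[
3\rho\|z\|+2\rho\|y\|+2\rho\lambda_\infty\sqrt{n_\infty}\le\rho b\,(5\sqrt L+2\nu).
\]
By nonexpansiveness and Corollary~\ref{cor:budget}, their outputs differ by at most $6\rho bL^{3/2}(1+\nu)$. We choose $\rho$ so that this equals $\eps b$.

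Given a network, average its stepsizes by Theorem~\ref{thm:compress}, and then round all parameters to this accuracy. Write $Q=Q(\eps)$. There are at most $L^Q$ choices for the windows, $(2/\rho)^Q$ for the stepsizes and $(2/\rho)^s$ for the thresholds, where $s\le Q$. For the weights, $(1+2W_\infty D_\infty/\rho)^K$ points suffice by the volumetric bound \cite[Proposition C.3]{FR}. Hence
\[
\log\cN(\cH,3\eps b)\le C\bigl(K+Q(\eps)\bigr)\bigl(\Lambda+\log(1/\eps)\bigr).
\]
We integrate the square root over $\eps\in(0,1]$. The term $K$ contributes at most $C\sqrt{K\Lambda}$. Since $Q\le L$, the other term contributes at most $C\sqrt{L\Lambda}$, of which at most $C\sqrt\Lambda$ comes from $\eps\le1/L$. Its contribution from $\eps\ge1/L$ is also bounded by
\[
C\sqrt{\Leff\Lambda}\int_{1/L}^1\bigl(A_L^{3/4}\eps^{-1/2}+A_L^{1/2}\eps^{-1}\bigr)\,d\eps\le C\sqrt{\Leff\Lambda A_L^3}.
\]
The theorem now follows from \eqref{eq:dudley}.
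\end{proof}

\begin{remark}\label{rem:lambda}
If all thresholds are at least $\lambda_0>0$, then $\Leff$ in Theorem~\ref{thm:upper} may be replaced by $s(1+b\sqrt s/\lambda_0)$. Indeed, $F>F(0)$ outside the ball of radius $\|y\|^2/(2\lambda_0)$. By \eqref{eq:fejer} with $u=0$, this ball contains all hidden states, and it contains a minimizer of each $F$. Taking this minimizer as $u$ in Lemma~\ref{lem:stage}(a) gives $\sum_lt_l^2\Delta_l\le s(b/\lambda_0)^2\|y\|^2$. The proof of Theorem~\ref{thm:compress} then applies with $\omega_r(t)=t\lambda_0/(b\sqrt s)$, and each group has at most $1+b\sqrt s/(\lambda_0\kappa)$ long layers.
\end{remark}

\subsection{Recording two stepsizes and proof of the lower bound}

The next lemma describes a block, up to scaling, that stores the order of one prescribed pair of stepsizes and ignores all other pairs. A \emph{pair} will always mean two consecutive layers with stepsizes $(1,\frac12)$ or $(\frac12,1)$.

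We work in $\R^5$. The first three coordinates, called $v_1,v_2,v_3$, have penalties $1,1,15$, and the last two are free. Let
\[
k=(1,1,0,-1,0),\qquad w=(1,0,1,1,1),\qquad y=70\,(-1,1,0,0,0).
\]
Then $k\perp w$, $k\perp y$, $\|k\|^2=3$ and $\|w\|^2=4$. Let $P$ be the orthogonal projection onto the span of $k$ and $w$, and let $\Pi=I-P$.

\begin{lemma}\label{lem:record}
For each $j\ge1$ there is a starting point $z^{(j)}\neq0$, supported on the free coordinates and of norm at most $Cj$, with the following property. Run the iteration with matrix $\Pi$ and input $y$ for one layer with stepsize $1$, then for $j$ pairs, and then for any number of layers with stepsizes in $(0,1]$. The final state $z$ satisfies $\ip kz=0$ if the $j$th pair is $(1,\frac12)$, and $\ip kz=1$ if it is $(\frac12,1)$.
\end{lemma}

\begin{proof}
Let $q=(1,1,15,0,0)$. A layer maps $z$ to $z-\tau\Pi(z-y)-\tau q$ if this vector has $v_1,v_2,v_3\ge0$. It maps $z$ to the same vector plus $2\tau e_1$ if the result has $v_1\le0$ and $v_2,v_3\ge0$. We have
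\[
Pq=\tfrac23k+4w=\bigl(\tfrac{14}3,\tfrac23,4,\tfrac{10}3,4\bigr),\qquad
\Pi q=\bigl(-\tfrac{11}3,\tfrac13,11,-\tfrac{10}3,-4\bigr),\qquad
Pe_1=\tfrac13k+\tfrac14w.
\]
We index the states by the elapsed time. The $j$th pair occupies the interval $[t_c-1,t_c+\frac12]$, where $t_c=(3j+1)/2$. Let $t_*$ be the time between its two layers. Thus $t_*=t_c$ for the order $(1,\frac12)$, and $t_*=t_c-\frac12$ otherwise. We show that the final value of $\ip kz$ is $2(t_c-t_*)$.

\emph{Before the sign change.} Consider the line
\[
\bar z(t)=y-\Pi q+\tfrac{199}3w+(t_c-t)Pq .
\]
Its first coordinate is $\frac{14}3(t_c-t)$, and its second and third are positive for $t\le t_c$. The projection $P$ maps the span of $e_4,e_5$ bijectively onto that of $k,w$. We choose $z^{(j)}$ in the former with $Pz^{(j)}=P\bar z(0)$. Then $\|z^{(j)}\|\le Cj$ and $\ip k{z^{(j)}}=2t_c\ne0$. The first layer gives $y+P(z^{(j)}-y)-q=\bar z(1)$. Since $\Pi(\bar z-y)=-\Pi q$, the states follow the line up to time $t_*$.

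\emph{After the sign change.} Continue from $t_*$ with the second formula for the layers; we check the signs below. The deviation $d=z-\bar z$ starts at $0$ and obeys $d\mapsto(I-\tau\Pi)d+2\tau e_1$. Hence
\[
Pd=2(t-t_*)Pe_1,\qquad\|\Pi d\|\le2,\qquad\|d\|\le2(t-t_*).
\]
It follows that
\begin{equation}\label{eq:after}
z(t)=y-\Pi q+\Pi d+\tfrac23(t_c-t_*)k+a(t)w,\qquad a(t)=\tfrac{199}3+4(t_c-t)+\tfrac12(t-t_*).
\end{equation}
All states after $t_*$ have $t\ge t_c+\frac12$, and therefore $t-t_*\le2(t-t_c)$. So
\[
v_1\le-\tfrac{14}3(t-t_c)+4(t-t_c)<0,\qquad v_2\ge70-\tfrac13-2>0,\qquad v_3\ge a(t)-13.
\]
Now $a(t_*)>17$, and $a$ decreases by at most $\frac72$ per layer. Thus the signs are correct up to and including the first state with $a(t)<17$. Until then \eqref{eq:after} holds and gives $\ip kz=2(t_c-t_*)$.

\emph{The remaining layers.} At that state, if it is reached, \eqref{eq:after} gives $\|z-y\|\le52$. Put $z^*=y+(2,-1,0,1,1)$. The vector $-\Pi(z^*-y)=(-1,1,1,0,0)$ is a subgradient of $|v_1|+|v_2|+15|v_3|$ at $z^*$. So $z^*$ is fixed by every layer. By nonexpansiveness, all later states satisfy $\|z-y\|\le52+2\sqrt7<70$, and hence $v_1<0<v_2$. Each later increment is therefore the sum of a vector in the range of $\Pi$ and a vector of the form $\tau(1,-1,*,0,0)$. Both are orthogonal to $k$.
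\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $c_0\le\frac13$ be a small absolute constant and put $M_r=\lfloor c_0\min\{L_r,\sqrt{p_r}\}\rfloor$. Then $s+\sum_rM_r\ge c_0\Leff$. It therefore suffices to give two families of blocks for Lemma~\ref{lem:blocks}, of sizes $s$ and $\sum_rM_r$, and to take the larger one. Both sizes are at most $L$, which gives the bound on the width.

\emph{One block for each stage.} Block $r$ has one free coordinate and input $1$. Its matrix is $L_r^{-1/2}$ in stage $r$ and $0$ elsewhere, and its readout is $L_r^{-1/2}$. If all stepsizes in stage $r$ equal $\tau$, its value is $1-(1-\tau/L_r)^{L_r}$. This is at most $\frac12$ for $\tau=\frac12$ and at least $1-1/e$ for $\tau=1$. The lemma applies with levels $0.56$.

\emph{One block for each pair.} If $M_r\ge1$, then $2M_r+1\le L_r$. We arrange the $2M_r$ layers following the first layer of stage $r$ in pairs. All unpaired layers of the network have stepsize $1$. The schedules that we use differ only in the order within the pairs.

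To the $j$th pair of stage $r$ we assign a copy of the five-dimensional iteration above. Its matrix is $\Pi$ from stage $r$ onwards. In all earlier stages its matrix is $\beta\hat y\hat z^\top$, where $\hat y=y/\|y\|$ and $\hat z=z^{(j)}/\|z^{(j)}\|$. Since $\hat z$ is supported on the free coordinates, the state on entering stage $r$ is
\[
\frac{\|y\|}\beta\Bigl(1-\prod_{l<p_r}(1-\tau_l\beta^2)\Bigr)\hat z .
\]
This does not depend on the order within the earlier pairs. The coefficient of $\hat z$ tends to $0$ as $\beta\to0$. At $\beta=(p_r-1)^{-1/2}\le1$ it is at least $\|y\|(1-e^{-1/2})\sqrt{p_r-1}$. Moreover, $p_r\ge9$ and $\|z^{(j)}\|\le Cc_0\sqrt{p_r}$. For small enough $c_0$ we can thus choose $\beta\in(0,1]$ so that the state is exactly $z^{(j)}$.

Finally, divide the input and the penalties by $100$. This divides all states by $100$ and makes the input norm less than $1$. With readout $k/2$, Lemma~\ref{lem:record} shows that the block has value $0$ or $1/200$ according to the order of its own pair, whatever the orders of the others. Lemma~\ref{lem:blocks} applies with $\mu=1/100$ and levels $1/400$.
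\end{proof}

\subsection{Matched filters and proof for alternating dictionaries}

With only two matrices we cannot give each block its own starting signal. We let the stepsizes transmit codewords instead. Each block contains a linear filter that responds most strongly to one codeword, and the thresholding records whether this response has occurred.

\begin{proof}[Proof of Theorem~\ref{thm:alt}]
Part (b) is a case of Theorem~\ref{thm:upper}. For (a), fix an integer $d\ge1$ with $9/(d+9)<\eta$. In this proof, constants may depend on $d$. Let $N$ be the largest integer with $8(N^d+1)N^9\le L$, and put
\[
M=N^d,\qquad T=4N^8,\qquad a=\frac T{4N},\qquad D=2d+2,\qquad\mu=N^{-4}.
\]
We assume throughout that $L$, and hence $N$, is large. Then $M\ge L^{1-\eta}$ and $M=o(L)$. So it suffices to construct $M$ blocks of dimension $D+2$ for Lemma~\ref{lem:blocks}, each with two alternating matrices. We index them by $i\in[N]^d$.

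Layers $2j-1$ and $2j$ form the $j$th pair. We write $u_j=0$ if its order is $(1,\frac12)$ and $u_j=1$ otherwise, and put $u_j=0$ for $j\le0$.

\emph{Step 1: Filters and codewords.} For a given $i$, let $s_0=2$ and $s_k=2k+2+i_k/(2N)$ for $k\in[d]$. Define
\[
\varphi(t)=e^{-t}\prod_{k=0}^d(e^{-t}-e^{-s_k})\prod_{k=1}^d(e^{-t}-e^{-2k-1})=\sum_{k=1}^D\alpha_ke^{-kt},\qquad t\ge0.
\]
Then $|\alpha_k|\le2^D$ and $|\varphi(t)|\le e^{-t}$. The zeros $s_0<3<s_1<5<\dots<s_d$ are simple and at least $\frac12$ apart. So $\varphi$ changes from positive to negative exactly at the $s_k$, and $|\varphi(t)|\ge c|t-s_k|$ for $|t-s_k|\le\frac14$. The substitution $\xi=e^{-t}$ shows that
\[
\int_0^\infty\varphi(t)\,dt\ge\tfrac12\bigl(\tfrac12-e^{-2}\bigr)^{2d+1}-(e^{-2})^{2d+2}>0.
\]
The response of the filter is
\begin{equation}\label{eq:filter}
x_j=\frac{N^3}T\sum_{p\ge0}\varphi(p/T)\,u_{j-p}.
\end{equation}
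It lies in $[-X_-,X_+]$, where $X_\pm=\frac{N^3}T\sum_{p\ge0}\max\{\pm\varphi(p/T),0\}$. Comparison with the integral gives
\begin{equation}\label{eq:X}
cN^3\le X_+-X_-\le X_+\le CN^3.
\end{equation}

Codeword $i$ is the string of $NT$ bits whose entry $p$ places before the last is $1$ exactly when $\varphi(p/T)\ge0$. Given $\zeta\in\{\pm1\}^M$, let $u$ begin with $NT$ zeros. For each $i$ in turn, append codeword $i$ if $\zeta_i=1$, and $NT$ zeros otherwise. Fill up to length $L/2$ with zeros. This defines $\tau^\zeta$.

\emph{Step 2: A filter recognizes only its own codeword.} If $\zeta_i=1$, then at the end of codeword $i$,
\begin{equation}\label{eq:present}
x_j\ge X_+-CN^3e^{-N}\ge X_+-1.
\end{equation}
We claim that, for $\Gamma=c_1N$ with a suitable constant $c_1>0$,
\begin{equation}\label{eq:absent}
x_j\le X_+-2\Gamma\quad\text{for all }j,\qquad\text{if }\zeta_i=-1.
\end{equation}
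Suppose that $x_j>X_+-2\Gamma$. For each $k\in\{0,\dots,d\}$, consider the integers $p$ with $a/2\le|p-Ts_k|<a$. There are at least $a/3$ on each side of $Ts_k$, and they satisfy $|\varphi(p/T)|\ge c/N$. If $u_{j-p}=0$ for all those on the left, or $u_{j-p}=1$ for all those on the right, then
$X_+-x_j\ge\frac{N^3}T\cdot\frac a3\cdot\frac cN=cN/12$.
For small $c_1$ this is impossible.

Call $r$ a \emph{rise} if $u_{r-1}=0$ and $u_r=1$. We have shown that there are rises $r_0>\dots>r_d$ with $|j-r_k-Ts_k|<a$. They lie within $(2d+1)T$ of each other, whereas rises of different codewords are at least $(N-2d-3)T$ apart. So they are the $d+1$ rises of a single codeword $i'$. If it ends at $j'$, this means $r_k=j'-Ts_k'$, where the $s_k'$ are defined from $i'$. The case $k=0$ gives $|j-j'|<a$. The other cases then give $|s_k-s_k'|<2a/T=1/(2N)$, so $i'=i$. This proves \eqref{eq:absent}.

\emph{Step 3: The two matrices.} Block $i$ has three coordinates $v_1,v_2,v_3$ with penalty $\mu$, and $D-1$ free coordinates. Let
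\[
\mathbf 1=e_1+e_2+e_3,\qquad\chi=e_1+e_2-2e_3,\qquad w=(e_2-e_1)/\sqrt2,\qquad w_0=\mathbf 1/\sqrt3.
\]
In the span of $w$ and the free coordinates, choose an orthonormal basis $w_1,\dots,w_D$ with $w=D^{-1/2}\sum_{k=1}^Dw_k$. Put $\beta_0=N/T$. For $k\in[D]$ define $\beta_k\in(0,1)$ by $(1-\beta_k)(1-\beta_k/2)=e^{-k/T}$, so that $\beta_k\ge1/(2T)$. Let $H=\sum_{k=0}^D\beta_kw_kw_k^\top$.

Put $o_*=X_+-\Gamma$ and $f_0^{(1)}=f_0^{(2)}=\sqrt3\mu+\sqrt{3/2}\,\beta_0o_*$. For $k\in[D]$, solve
\begin{equation}\label{eq:forcing}
\bigl(1-\tfrac{\beta_k}2\bigr)f_k^{(1)}+\tfrac12f_k^{(2)}=0,\qquad
\tfrac12(1-\beta_k)f_k^{(1)}+f_k^{(2)}=\sqrt D\,\frac{N^3}T\alpha_k .
\end{equation}
The determinant is at least $\frac12$, so $|f_k^{(\iota)}|\le CN^3/T\le CN^{-5}$ for $k\in[D]$ and $\iota=1,2$. Also $|f_0^{(\iota)}|\le CN^{-4}$. Thus $|f_k^{(\iota)}|\le\sqrt{\beta_k/(D+1)}$ for all $k\ge0$.

Take as measurement space a sum of $D+1$ planes, and let $y$ equal $(1,0)/\sqrt{D+1}$ in each. Define $B^{(\iota)}\chi=0$, and let $B^{(\iota)}w_k$ be a vector in the $k$th plane of length $\sqrt{\beta_k}$ whose inner product with $y$ is $f_k^{(\iota)}$. The bound just obtained makes this possible. Both matrices have Gram matrix $H$, and hence norm at most $1$.

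\emph{Step 4: The linear dynamics.} With $\iota=1$ for odd and $\iota=2$ for even $l$, the iteration reads
\begin{equation}\label{eq:ratchet}
z_l=(I-\tau_lH)z_{l-1}+\tau_l\sum_{k=0}^Df_k^{(\iota)}w_k-\tau_l\mu\mathbf 1+\pi_l .
\end{equation}
The correction $\pi_l$ is nonnegative and supported on the first three coordinates. Its entry is $0$ where $z_l$ is positive, and $2\tau_l\mu\ge\mu$ where $z_l$ is negative. Conversely, a solution of \eqref{eq:ratchet} without corrections is a true trajectory as long as its first three coordinates are nonnegative.

Let $\bar z_l$ be the solution without corrections that starts at $0$. Its first three coordinates are
\begin{equation}\label{eq:coords}
(o-x,\ o+x,\ o)/\sqrt2,\qquad\text{where }x=\ip w{\bar z_l}\text{ and }o=\sqrt{2/3}\,\ip{w_0}{\bar z_l}.
\end{equation}
By \eqref{eq:forcing}, the $j$th pair multiplies the coefficient of $w_k$, $k\in[D]$, by $e^{-k/T}$ and adds $u_j\sqrt DN^3\alpha_k/T$. So after $j$ pairs, $x$ is the response $x_j$ in \eqref{eq:filter}. This coefficient is always bounded by $\max_\iota|f_k^{(\iota)}|/\beta_k$, so $x$ changes by at most $CN^3/T$ per layer. The offset obeys $o\mapsto o+\tau_l\beta_0(o_*-o)$ and increases to $o_*$.

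During the first $NT$ pairs, $|x|\le CN^3/T$, while $o\ge\beta_0o_*\ge cN^4/T$ from the first layer on. Hence $z_l=\bar z_l$ there. Afterwards $o_*-1\le o\le o_*$, and \eqref{eq:X} gives, in every layer,
\begin{equation}\label{eq:signs}
o\ge cN^3,\qquad o+x\ge cN^3,\qquad o-x\ge-\Gamma-2.
\end{equation}

\emph{Step 5: The value of the block.} If $\zeta_i=-1$, then \eqref{eq:absent} improves the last inequality to $o-x\ge\Gamma-2>0$. So $z_l=\bar z_l$ throughout, and $\ip\chi{z_L}=0$.

Now let $\zeta_i=1$. Since $H\chi=0$, \eqref{eq:coords} and \eqref{eq:signs} show that $\bar z_l+\Gamma\chi$ is a true trajectory after the first $NT$ pairs. By nonexpansiveness, $z_l$ stays within $\sqrt6\,\Gamma$ of it. Its third coordinate is therefore at least $cN^3-5\Gamma>0$, and the third entry of every $\pi_l$ vanishes. From \eqref{eq:ratchet} we obtain
\[
\ip\chi{z_L}=\sum_{l=1}^L\|\pi_l\|_1\ge\max_l\|z_l-\bar z_l\|.
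\]
Suppose that $\ip\chi{z_L}<1$. During the last $N^4$ layers of codeword $i$, $x$ varies by at most $CN^7/T\le1$. By \eqref{eq:present}, $o-x\le-\Gamma+2$ in these layers, so the first coordinate of $z_l$ is negative there. But then $\sum_l\|\pi_l\|_1\ge N^4\mu=1$, a contradiction.

With readout $\chi/3$, the value of block $i$ is thus $0$ if $\zeta_i=-1$ and at least $\frac13$ if $\zeta_i=1$. Lemma~\ref{lem:blocks}, with levels $\frac16$, completes the proof.
\end{proof}

\end{document}
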